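# Can Return Conditioned Supervised Learning Reach Returns It Has Never Seen?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for return-conditioned supervised learning (RCSL) require the target return to appear in the data. This excludes the case where stitching matters most: a good trajectory needs many good decisions, so its return is exponentially rare in the horizon $H$. We remove this requirement without dynamic programming, relabeling or a dynamics model. Our method, Extrapolated RCSL, fits the usual model once to raw returns-to-go and combines its predictions with signed weights obtained by analytic continuation. It applies when the moment generating functions of the return have no complex zeros near a real interval. We prove this condition for every deterministic environment in which actions can be undone in a bounded number of steps. There, polynomially many trajectories give a policy within $\varepsilon H$ of optimal. In contrast, when the return variance grows linearly, selecting the best observed returns improves on the behavior policy by only $\tilde O(\sqrt H)$. We also prove a matching lower bound. For KL-regularized control at inverse temperature $\eta$ with real-rooted return distributions, the optimal per-step regret at model error $H^{-\gamma}$ is $\tanh(\eta/4)^{2\gamma+O(\sqrt\gamma)}$.

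## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from logged data. RCSL treats this as a prediction problem: it learns the action given the state and the return-to-go (RTG), and then requests a large return (Chen et al., 2021; Emmons et al., 2022). Its known weakness is *stitching*, the assembly of a good policy from parts of mediocre trajectories.

The analysis of Brandfonbrener et al. (2022) places two conditions on the requested return. It must be *consistent* with the rewards collected so far, and it must be *in distribution*. Liu et al. (2025) drop the first condition. Their algorithm R²CSL requests the best in-distribution RTG afresh at every state, and their error bound scales with the inverse probability of that RTG. If good behavior consists of $H$ separate choices, this probability is exponentially small. Their multi-step variant relabels returns, and recovers dynamic programming after $H-1$ passes.

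The second condition looks indispensable, since a model cannot be trusted at returns it was never trained on. This leads to our question:

<p align="center"><b>Does a model trained once on ordinary returns already determine how to reach exponentially rare ones?</b></p>

For a broad class of environments it does. Our contributions are as follows.

- **Selecting good returns barely stitches.** In environments without a phase transition, and with linearly growing return variance, any rule that favors high observed returns gains only $\tilde O(\sqrt H)$ over the behavior policy. This holds even if it reselects at every step (Theorem 1).
- **Extrapolation does stitch.** We introduce Extrapolated RCSL (XRCSL). It recovers the exponentially tilted policy, which is the KL-regularized optimum in deterministic environments, from $m$ moments of the fitted model. Its bias decays geometrically in $m$ and does not depend on $H$ (Theorems 2 and 3).
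- **Polynomial sample complexity without return coverage.** If actions can be undone in a bounded number of steps, XRCSL is $\varepsilon H$-optimal after $\mathrm{poly}(H)$ trajectories. It tolerates a small constant noise rate at every step (Theorems 4 and 5). To our knowledge, this is the first such guarantee for a method that uses only unrelabeled state–action–RTG triples.
- **The rate is optimal.** Each further factor of $H$ in the data buys one more moment. We construct environments in which no use of these triples does better (Theorem 6 and Corollary 7).

## 2 Related Work

**Empirical studies of RCSL.** Stitching has been encouraged by relabeling with a Q-function (Yamagata et al., 2023) and by predicting a high RTG at each state (Wu et al., 2023; Zhuang et al., 2024). Lee et al. (2022) and Zhou et al. (2025) tilt a learned return distribution exponentially. We target the same tilted policy, but direct tilting needs an accurate model of the tail that the tilt selects. Guidance methods extrapolate from an unconditional policy toward and past a conditional one (Ajay et al., 2023; Frans et al., 2025). XRCSL can be viewed as guidance of higher order.

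**Theoretical studies of RCSL.** The bounds of Brandfonbrener et al. (2022), Liu et al. (2025) and Yang and Zhang (2026) depend on return coverage. Zhou et al. (2024) stitch by rolling out a learned dynamics model. Russo (2026) shows that success conditioning is a trust-region step whose size is set by the influence of single actions, and our Theorem 1 is in that spirit. Methods that use linked transitions and value classes can be sample-efficient even with outcome-level rewards (Ren and Xie, 2026). We ask what the return-conditioned model alone contains.

**Techniques.**

- The link between exponential tilting and KL-regularized control is classical (Todorov, 2006).
- Truncating a Taylor series in a zero-free region is the interpolation method of Barvinok (2016). Physicists also extrapolate from sampled cumulants (Allton et al., 2002).
- Regts (2023) bounds ratios of partition functions using the fact that they omit two values. We use this idea to remove $H$ from the bias.
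- Zero-freeness is known to imply Gaussian fluctuations (Lebowitz et al., 2016).
- Theorem 4 is an elementary version of the absence of phase transitions in one dimension (Ruelle, 1968; Rugh, 2010).
- Our lower bound uses moment matching (Wu and Yang, 2019), with a Chebyshev pair of Poisson binomial laws like that of Diakonikolas et al. (2016).

## 3 Problem Formulation

**Reinforcement learning.** We consider episodic MDPs with horizon $H$, countably many states, and rewards $r_h(s,a)\in[0,1]$. Each state has a known set of at most $A$ available actions. A policy $\pi$ has expected return $J(\pi)$ and state distribution $d_h^\pi$ at stage $h$. Let $J^\star=\max_\pi J(\pi)$.

**The offline setting.** The data are $N$ trajectories of a Markov behavior policy $\beta$ that gives every available action probability at least $b$. An *environment* is an MDP together with $\beta$. Unmarked expectations are under $\beta$. The RTG is $G_h=\sum_{t\ge h}r_t$, and $p_h(\cdot|s)$ is the law of $(a_h,G_h)$ given $s_h=s$.

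**The RCSL framework.** A *model* $\hat p_h(\cdot|s)$ is a law on available actions and returns in $[0,H]$. Equivalently, it is a return-conditioned policy $\hat p_h(a|s,g)$ together with a return predictor. Its Hellinger error is

$$\Delta_h(s)^2=\int\Big(\sqrt{d\hat p_h(\cdot|s)}-\sqrt{dp_h(\cdot|s)}\Big)^2,\qquad \mathrm{Err}=\max_h\ \mathbb E_{s\sim d_h^\beta}\,\Delta_h(s)^2 .$$

Our bounds hold for any model, however it was trained. If a finite class $\Pi$ contains every $p_h$, then by Lemma 11 stagewise maximum likelihood gives, with probability at least $1-\delta$,

$$\mathrm{Err}\le 2\log(H|\Pi|/\delta)/N. \tag{1}$$

**Tilted policies.** For complex $\zeta$ and a nonempty set $B$ of available actions, define

$$Z_h(s,B;\zeta)=\mathbb E\big[\mathbf 1\{a_h\in B\}e^{\zeta G_h}\mid s_h=s\big],\qquad \pi_h^\zeta(a|s)=\frac{Z_h(s,\{a\};\zeta)}{Z_h(s;\zeta)},$$

where $Z_h(s;\zeta)$ uses all available actions. The environment is **zero-free** on $\Omega\subset\mathbb C$ if no $Z_h(s,B;\cdot)$ vanishes on $\Omega$.

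For real $\eta>0$, the regularized value is

$$J_\eta(\pi)=\mathbb E^\pi\sum_{h}\big[r_h-\eta^{-1}\mathrm{KL}(\pi_h\|\beta_h)\big],$$

and $J_\eta^\star$ is its maximum. Each KL term lies in $[0,\log(1/b)]$, so

$$J^\star-J(\pi)\le J_\eta^\star-J_\eta(\pi)+H\log(1/b)/\eta. \tag{2}$$

In deterministic environments, $\pi^\eta$ maximizes $J_\eta$. In stochastic ones, tilting also rewards lucky transitions. With $V_h(s)=\eta^{-1}\log Z_h(s;\eta)$ and $V_{H+1}=0$, we measure this effect by

$$\ell_h(s,a)=\eta^{-1}\log\mathbb E\big[e^{\eta V_{h+1}(s')}\mid s,a\big]-\mathbb E\big[V_{h+1}(s')\mid s,a\big]\ge0,\qquad \ell=\sup_{h,s,a}\ell_h(s,a).$$

Deterministic transitions give $\ell=0$.

## 4 The Extrapolated RCSL

**Why do in-distribution targets fail to stitch?** Take one state, actions $\{0,1\}$, reward equal to the action, and a fair coin for $\beta$. The optimal return has probability $2^{-H}$. With $n$ steps left, the exact model conditioned on RTG $g$ plays action $1$ with probability $g/n$. The largest of $N$ observed RTGs has mean $n/2+O(\sqrt{n\log N})$. Requesting it at every step gains $O(\sqrt{H\log N})$ over $\beta$, whereas the optimal policy gains $H/2$.

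The example is typical. Call a policy a *selection rule of strength $M$* if, after every history, it plays $a$ with probability

$$\mathbb E\big[\psi(G_h)\mathbf 1\{a_h=a\}\mid s_h\big],$$

for some nondecreasing $\psi:\mathbb R\to[0,M]$ with $\mathbb E[\psi(G_h)\mid s_h]=1$. The function $\psi$ may depend on the history. Examples include:

- conditioning on the top $1/M$ of returns;
- exponentially reweighting $M$ sampled continuations;
- copying the first action of the best of $M$ continuations, which is the tabular R²CSL rule when stages have independent samples.

**Theorem 1.** *Suppose the environment is zero-free on $|\zeta|<R$. Suppose also that $\mathrm{Var}(G_h\mid s_h=s)\ge vn$ for all $s$ whenever $n=H-h+1\ge1/v$. Then every selection rule of strength $M$ satisfies*

$$|J(\pi)-J(\beta)|\le C\sqrt H\,\log^{3/2}(2MH),$$

*where $C$ depends only on $R$, $v$ and $b$.*

### 4.1 Algorithm Description

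The tilt $e^{\zeta G}$ stays within the typical range of returns when $|\zeta|\lesssim1/\sqrt H$, so the data determine $\pi^\zeta$ there. We want $\pi^\eta$ for a constant $\eta$. If no zeros intervene, these are values of one analytic function, and we can continue from the former to the latter.

Let $\mathbb D$ be the open unit disc. Write $[f]_m$ for the degree-$m$ Taylor polynomial of $f$ at $0$.

**Assumption 1 (no phase transition).** There are $\theta\in(0,1)$ and an analytic map $\varphi:\mathbb D\to\mathbb C$ with real Taylor coefficients such that $\varphi(0)=0$, $\varphi(\theta)=\eta>0$, and the environment is zero-free on $\varphi(\mathbb D)$.

For example, for the strip $|\mathrm{Im}\,\zeta|<\pi$ one may take

$$\varphi(w)=2\log\frac{1+w}{1-w},\qquad\theta=\tanh(\eta/4). \tag{3}$$

With rewards in $\{0,1\}$, zero-freeness on this strip says that the generating polynomials of the RTG have only real roots.

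> **Algorithm 1: Extrapolated RCSL (XRCSL)**
>
> **Require:** the dataset, the map $\varphi$, the point $\theta$, and a degree $m\ge1$.
>
> 1. Fit $\hat p$ to the raw triples $(s_h,a_h,G_h)$. Let $\hat{\mathbb E}$ denote expectation under $\hat p$.
> 2. At stage $h$ in state $s$, form
> $$\hat f_a(w)=\frac{\hat{\mathbb E}[\mathbf 1\{a_h=a\}e^{\varphi(w)G_h}\mid s]}{\hat{\mathbb E}[e^{\varphi(w)G_h}\mid s]},\qquad q(a)=[\hat f_a]_m(\theta).$$
> 3. Play $\hat\pi_h(a|s)\propto\max\{q(a),0\}$.

Step 2 needs only the model's action probabilities and the first $m$ moments of the RTG given each action. It can also be written as

$$q(a)=\hat{\mathbb E}\big[W(G_h)\,\hat p_h(a|s,G_h)\mid s\big],$$

where $W$ is a polynomial of degree at most $m$ with mean one. Thus XRCSL averages the ordinary return-conditioned policy over ordinary returns. It escapes Theorem 1 because the weights $W$ may be negative.

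## 5 Finite-Sample Analysis of XRCSL

### 5.1 Analysis for Zero-Free Environments

In this subsection, $C$ denotes constants that depend only on $\varphi$ and $\theta$.

**Theorem 2.** *Under Assumption 1, for every model, stage and state,*

$$\big\|\hat\pi_h(\cdot|s)-\pi_h^\eta(\cdot|s)\big\|_1\le CA\,\theta^me^{15\sqrt m}+C(CH)^{m/2}\Delta_h(s).$$

The first term does not contain $H$, so a fixed degree gives a fixed accuracy at every horizon. The second term replaces inverse return coverage by a polynomial in $H$. The fitted model itself need not be zero-free.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) If $d_h^\pi\le c\,d_h^\beta$ for all $h$ and all policies $\pi$, then*

$$\frac{J_\eta^\star-J_\eta(\hat\pi)}{H}\le Cb^{-C}\Big(\theta^{2m}e^{30\sqrt m}+c\,(CH)^m\,\mathrm{Err}\Big)+\ell .$$

*(b) If $d_h^\pi\le c\,d_h^\beta$ for all $h$ and the single policy $\pi=\pi^\eta$, then*

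$$J_\eta^\star-J(\hat\pi)\le CH^2\Big(A\theta^me^{15\sqrt m}+(CH)^{m/2}\sqrt{c\,\mathrm{Err}}\Big)+H\ell .$$

The constant $c$ concerns states only, and plays the role of the distribution mismatch of Liu et al. (2025). Their return coverage has no counterpart here. In a deterministic environment, part (b) and (1) make the loss over the whole episode at most $\varepsilon$ with

$$N=c\,(CH)^{O(\log(AH/\varepsilon))}\log(H|\Pi|/\delta).$$

### 5.2 Analysis for Recoverable Environments

We now derive both Assumption 1 and state coverage from a condition on the dynamics.

**Definition.** An environment is *$(\tau,\kappa)$-recoverable* if its states split into contexts that no transition leaves, and

$$P_\beta(s_{h+\tau}=s'\mid s_h=s)\ge\kappa\,P_\beta(s_{h+\tau}=s'\mid s_h=\tilde s)$$

for all $h\le H-\tau$, all $s'$, and all stage-$h$ states $s,\tilde s$ in the same context. It has *noise $\xi$* if every state–action pair has a successor of probability at least $1-\xi$.

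In a deterministic environment, the condition holds with $\kappa=b^\tau$ whenever the states of a context can all reach the same set of states $\tau$ steps later. This covers every finite, strongly connected, aperiodic transition graph, with arbitrary time-varying rewards. It also covers the single-state stitching example of Liu et al. (2025), extended to any horizon. The number of contexts is unrestricted.

**Theorem 4.** *Every $(\tau,\kappa)$-recoverable environment is zero-free on*

$$\Big\{\zeta:\ |\mathrm{Im}\,\zeta|\le\frac{\kappa^3e^{-3\tau|\mathrm{Re}\,\zeta|}}{8\tau}\Big\}.$$

This region contains the real axis and does not shrink with $H$. Our main result follows.

**Theorem 5.** *For all $\tau,\kappa,b,\varepsilon>0$ there are parameters $(\varphi,\theta,m)$ and constants $C,\xi_0>0$ with the following property. Take any $(\tau,\kappa)$-recoverable environment with noise at most $\xi_0$ and any horizon $H$. Fit $\hat p$ by maximum likelihood over a finite class $\Pi$ containing every $p_h$. If*

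$$N\ge CH^m\log(H|\Pi|/\delta),$$

*then with probability at least $1-\delta$, XRCSL satisfies $J^\star-J(\hat\pi)\le\varepsilon H$.*

Suppose $\beta$ is suboptimal by $\Omega(H)$ and the variance condition of Theorem 1 holds. Then selection rules of polynomial strength close a vanishing fraction of the gap. With polynomially many samples, XRCSL closes all but an arbitrarily small fraction.

## 6 The Price of Extrapolation: Samples vs. Regret

The degree of the polynomial in Theorem 5 is not an absolute constant. The next result shows that this is unavoidable.

**Theorem 6.** *Fix $k\ge2$ and $\eta>0$, and let $\theta=\tanh(\eta/4)$. There is a constant $C_k$ such that, for every $H\ge2(k+1)$, some family of environments has the following properties.*

1. *Each member is deterministic, with rewards in $\{0,1\}$, at most two states per stage and at most two actions per state.*
2. *Each member is $(k,1)$-recoverable and zero-free on $|\mathrm{Im}\,\zeta|<\pi$. It satisfies $b\ge k^{-2}$ and $d_h^\pi\le2d_h^\beta$ for all $\pi$.*
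3. *A single model has $\mathrm{Err}\le C_kH^{-k}$ in every member.*
4. *Suppose a learner receives either that model, or at most $H^k/(8C_k)$ triples per stage, all drawn independently. Then, averaged over the family, its policy satisfies*

$$\mathbb E[J^\star-J(\hat\pi)]\ge\frac{H}{16(k+1)},\qquad \mathbb E[J_\eta^\star-J_\eta(\hat\pi)]\ge\frac{H\theta^{2k}}{16(k+1)\eta}.$$

The same $\theta$ appears here and in (3), so the upper and lower bounds match. To state this precisely, consider all deterministic environments of horizon $H$ that are zero-free on $|\mathrm{Im}\,\zeta|<\pi$, have $b\ge(m+1)^{-2}$, and satisfy $d_h^\pi\le2d_h^\beta$ for all $\pi$. Let $\mathrm{Reg}_m(H,e)$ be the minimax value of $(J^\star_\eta-J_\eta(\hat\pi))/H$ over this class, for procedures that see only a model with $\mathrm{Err}\le e$.

**Corollary 7.** *Let $m\ge1$ and $m<\gamma<m+1$. For all sufficiently large $H$,*

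$$\frac{\theta^{2m+2}}{16(m+2)\eta}\le\mathrm{Reg}_m(H,H^{-\gamma})\le\theta^{2m}e^{C\sqrt m},$$

*where $\theta=\tanh(\eta/4)$ and $C$ depends only on $\eta$. XRCSL attains the upper bound.*

The corollary follows from Theorem 6 with $k=m+1$, and from Theorem 3(a) with the map (3), whose statistical term vanishes as $H\to\infty$.

**Neither zeros nor luck can be ignored.** Suppose one first action leads to zero reward. The other leads to a combination lock that pays about $H/2$, and that $\beta$ opens with probability about $2^{-H/2}$. Exponentially many independent triples are needed to learn which action is which. The partition function here has zeros within $O(1/H)$ of $\zeta=\log2$.

Similarly, suppose one action leads to a reward chosen by the agent, and the other to a reward chosen by a fair coin. Under uniform behavior, the two actions have the same RTG law. No use of that law can remove the effect of luck (see also Paster et al., 2022).

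## 7 Conclusion

A return-conditioned model can determine a near-optimal policy even when that policy's return is exponentially rare in the data. In the absence of a phase transition, the information lies in low-order moments of the RTG, and analytic continuation extracts it. For real-rooted returns, it does so at the optimal rate.

Three limitations remain.

- Our proof of Theorem 5 gives a degree $m$ that is doubly exponential in $1/\varepsilon$. The best degree for general recoverable environments is open.
- Strongly stochastic environments incur the luck term $\ell$.
- The lower bound concerns learners that see triples or a fitted model. A learner that sees linked transitions solves our hard instances easily.

## A Proof of Theorems

We use two observations repeatedly.

**Omitted values.** At a state with at least two actions, $\zeta\mapsto\pi_h^\zeta(a|s)$ is analytic on any open zero-free set, and omits the values $0$ and $1$ there. Indeed, $Z_h(s,B;\zeta)\neq0$ when $B$ is $\{a\}$, its complement, or the whole action set.

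**Cumulants.** Suppose the environment is zero-free on $|\zeta|<R$, and $n$ steps remain. The cumulant generating function of $G_h$, given $s$ or given $(s,a)$, is analytic on that disc and has real part at most $Rn$. By Lemma 9, the cumulants $\Gamma_j$ satisfy

$$|\Gamma_j|\le j!\,2Rn\,R^{-j}. \tag{4}$$

### A.1 Proof of Theorem 1

Constants in this proof depend only on $R,v,b$. Fix a state with at least two actions and $n$ steps remaining, and condition on it throughout. Put $L=\log(2MH)$ and $G=G_h$. Let $\mu,\sigma^2$ be the mean and variance of $G$, and let $\mu_a,\sigma_a^2$ be their values given action $a$.

By Lemma 8, $|\pi_h^\zeta(a|s)|\le e^{21}$ for $|\zeta|\le R/2$. The function $\log(\pi_h^\zeta(a|s)/\beta_h(a|s))$ therefore has bounded real part on that disc. It vanishes at $0$, and it is the difference of the two cumulant generating functions. Lemma 9 gives

$$|\mu_a-\mu|+|\sigma_a^2-\sigma^2|\le C. \tag{5}$$

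We claim that every admissible $\psi$ satisfies

$$\big|\mathbb E[\psi(G)\mid a]-1\big|\le C\epsilon_n,\qquad\text{where }\epsilon_n=L^{3/2}/\sqrt n. \tag{6}$$

Since $\mathbb E[\psi(G)\mid a]\le1/b$, we may assume that $\epsilon_n$ is below any fixed constant. Then $n$ is large, and both variances are at least $vn/2$. By (4), both standardized laws and their reflections satisfy Lemma 10 with $D\ge\sqrt n/C$.

For a threshold $g$, put $x=(g-\mu)/\sigma$, and let $x_0=\sqrt{2L}$. There are three cases.

- If $|x|\le x_0$, then (5) gives $(g-\mu_a)/\sigma_a=x+O(n^{-1/2})$. The derivative of $\log(1-\Phi)$ is $O(1+|x|)$. By Lemma 10, applied to the reflected law at negative arguments, both $P(G\ge g)$ and $P(G\ge g\mid a)$ equal $(1-\Phi(x))(1+O(\epsilon_n))$.
- If $x>x_0$, monotonicity bounds both probabilities by $2e^{-L}=1/(MH)$.
- If $x<-x_0$, monotonicity shows that both are $1-O(\epsilon_n)$, since $e^{-L}\le1/n$.

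Hence, for every $g$,

$$|P(G\ge g\mid a)-P(G\ge g)|\le C\epsilon_nP(G\ge g)+\frac1{MH}.$$

By taking limits, the same holds for open half-lines. Now $\psi=\int_0^M\mathbf 1\{\psi>t\}\,dt$, and each set $\{\psi>t\}$ is an upper half-line. Integrating proves (6).

The performance difference identity and $\sum_a\beta_h(a|s)(\mu_a-\mu)=0$ give

$$J(\pi)-J(\beta)=\mathbb E^\pi\sum_h\sum_a\beta_h(a|s_h)\big(\mathbb E[\psi(G_h)\mid s_h,a]-1\big)(\mu_a-\mu).$$

States with one action contribute zero. By (5) and (6), the absolute value is at most $C\sum_{n\le H}\epsilon_n\le2CL^{3/2}\sqrt H$. ∎

### A.2 Proof of Theorem 2

Fix $(h,s)$. We may assume that at least two actions are available. Let $f_a(w)=\pi_h^{\varphi(w)}(a|s)$, so that $f_a(\theta)=\pi_h^\eta(a|s)$. Write $\Delta=\Delta_h(s)$.

**Step 1: truncation error.** The function $f_a$ omits $0$ and $1$ on $\mathbb D$, and $|f_a(0)|\le1$. Lemma 8 gives $|f_a(w)|\le\exp(14/(1-|w|))$. Cauchy's estimate at radius $\sqrt j/(\sqrt j+1)$ bounds its $j$th coefficient by $e^{14+15\sqrt j}$. Using $\sqrt{m+i}\le\sqrt m+\sqrt i$,

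$$|f_a(\theta)-[f_a]_m(\theta)|\le\theta^me^{15\sqrt m}\sum_{i\ge1}\theta^ie^{14+15\sqrt i}\le C\theta^me^{15\sqrt m}. \tag{7}$$

**Step 2: concentration of the RTG.** By the open mapping theorem, $\varphi(\mathbb D)$ contains a disc $|\zeta|<R$ with $R\le1$. Let $\mu$ be the true mean of $G_h$ given $s$, and let $X=G_h-\mu$. By (4),

$$\log\mathbb Ee^{tX}\le4Ht^2/R\qquad\text{for real }|t|\le R/2.$$

With $t_0=R/(2\sqrt H)$, this gives

$$\mathbb Ee^{t_0|X|}\le2e<6. \tag{8}$$

**Step 3: a norm on Taylor polynomials.** Set

$$\Lambda=\max\Big\{1,\sum_{j\ge1}|\varphi_j|2^{1-j}\Big\},\qquad\varrho=\frac{t_0}{32\Lambda}=\frac{R}{64\Lambda\sqrt H},$$

where $\varphi_j$ are the Taylor coefficients of $\varphi$. On power series modulo $w^{m+1}$, define $\|F\|=\sum_{j\le m}|F_j|\varrho^j$. This norm is submultiplicative. It satisfies $\|\varphi\|\le t_0/32$ and

$$|[F]_m(\theta)|\le\varrho^{-m}\|F\|. \tag{9}$$

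Let $E_x=e^{x\varphi}$, so that $\|E_x-1\|\le e^{t_0|x|/32}-1$. Convexity and (8) give

$$\mathbb E\|E_X-1\|\le\tfrac14,\qquad\mathbb E\|E_X\|^2\le4 .$$

Since $\varphi(0)=0$, only the powers $\varphi^j$ with $j\le m$ contribute to $E_x$. For $|x|\le H$ we have $|x|\,\|\varphi\|\le\sqrt H$, and hence $\|E_x\|\le3H^{m/2}$.

**Step 4: statistical error.** Define $U_a=\mathbb E[\mathbf 1\{a_h=a\}E_X]$ and $U=\sum_aU_a$. Define $\hat U_a$ and $\hat U$ likewise under $\hat p$, with the same $\mu$. The centering cancels in ratios, so $f_a=U_a/U$ and $\hat f_a=\hat U_a/\hat U$.

For densities with respect to a common measure,

$$|p-\hat p|\le2\sqrt p\,\big|\sqrt p-\sqrt{\hat p}\big|+\big(\sqrt p-\sqrt{\hat p}\big)^2 .$$

Step 3 and Cauchy–Schwarz now yield

$$\sum_a\|\hat U_a-U_a\|\le4\Delta+3H^{m/2}\Delta^2 .$$

If $\Delta>H^{-m/2}/28$, then $40\varrho^{-m}\Delta\ge2$ and the theorem is trivial. Otherwise the last display is at most $7\Delta\le1/4$.

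In that case $\|U-1\|\le1/4$ and $\|\hat U-1\|\le1/2$. Geometric series give $\|U^{-1}\|\le4/3$ and $\|\hat U^{-1}\|\le2$. Also $\sum_a\|U_a\|\le5/4$. From

$$\hat f_a-f_a=(\hat U_a-U_a)\hat U^{-1}+U_a(U-\hat U)U^{-1}\hat U^{-1}$$

we obtain $\sum_a\|\hat f_a-f_a\|\le40\Delta$. Combining this with (7) and (9),

$$\|q-\pi_h^\eta(\cdot|s)\|_1\le CA\theta^me^{15\sqrt m}+40\varrho^{-m}\Delta .$$

**Step 5: clipping.** The entries of $q$ sum to one, because $\sum_a\hat f_a=1$. Let $\nu$ be their total negative mass. Clipping reduces the $\ell_1$ distance to any probability vector by exactly $\nu$. Normalizing then moves the vector by exactly $\nu$. So the bound also holds for $\hat\pi$. ∎

### A.3 Proof of Theorem 3

The Markov property gives

$$\pi_h^\eta(a|s)=\beta_h(a|s)\,e^{\eta r_h(s,a)-\eta V_h(s)}\,\mathbb E\big[e^{\eta V_{h+1}(s')}\mid s,a\big].$$

Taking logarithms,

$$r_h(s,a)+\mathbb E[V_{h+1}(s')\mid s,a]-V_h(s)=\eta^{-1}\log\frac{\pi_h^\eta(a|s)}{\beta_h(a|s)}-\ell_h(s,a).$$

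Summing along any policy $\pi$, possibly history-dependent, yields

$$J_\eta(\pi)=\mathbb EV_1(s_1)-\mathbb E^\pi\sum_h\big[\eta^{-1}\mathrm{KL}(\pi_h\|\pi_h^\eta)+\ell_h(s_h,a_h)\big]. \tag{10}$$

In particular $J_\eta^\star\le\mathbb EV_1(s_1)$, with equality in deterministic environments.

**(a)** At a state with at least two actions, $1/f_a$ also omits $0$ and $1$. Lemma 8 gives

$$1/\pi_h^\eta(a|s)\le(e^7/b)^{(1+\theta)/(1-\theta)} .$$

Bounding KL by $\chi^2$, we obtain $\mathrm{KL}(\hat\pi_h\|\pi_h^\eta)\le Cb^{-C}\|\hat\pi_h-\pi_h^\eta\|_1^2$. Insert Theorem 2 into (10). The claim follows because we may take $A\le1/b$, and because $\mathbb E^{\hat\pi}\Delta_h(s_h)^2\le c\,\mathrm{Err}$.

**(b)** By (10), $J(\pi^\eta)\ge J_\eta(\pi^\eta)\ge J_\eta^\star-H\ell$. Coupling the two policies until their first disagreement gives

$$|J(\pi^\eta)-J(\hat\pi)|\le H\sum_h\mathbb E^{\pi^\eta}\big\|\hat\pi_h(\cdot|s_h)-\pi_h^\eta(\cdot|s_h)\big\|_1 .$$

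Apply Theorem 2 and $\mathbb E^{\pi^\eta}\Delta_h(s_h)\le\sqrt{c\,\mathrm{Err}}$. ∎

### A.4 Proof of Theorem 4

Write $\zeta=x+iy$. Set $\lambda=\kappa e^{-\tau|x|}\le1$ and $\alpha=\lambda/4$. The hypothesis on $\zeta$ reads $\tau|y|\le\lambda^2\alpha/2$.

Fix a context. We prove two statements by backward induction on $h$:

- every $Z_h(s,B;\zeta)$ is nonzero;
- the numbers $Z_h(s;\zeta)$ have arguments in a common interval of length $\alpha$.

If $h>H-\tau$, every possible value of $e^{\zeta G_h}$ has argument in one interval of length $\tau|y|\le\alpha$. Both statements follow.

Otherwise, let $S\in[0,\tau]$ be the sum of the next $\tau$ rewards, and let $s'=s_{h+\tau}$. By induction, $Z_{h+\tau}(s';\zeta)=z(s')e^{iu(s')}$ with $z>0$ and with $u$ in an interval of length $\alpha$. Therefore

$$Z_h(s,B;\zeta)=\mathbb E\big[\mathbf 1\{a_h\in B\}\,e^{xS}z(s')\,e^{iT}\mid s\big],\qquad T=yS+u(s').$$

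The angle $T$ lies in an interval of length $\omega\le3\alpha/2<1$. So the expectation is nonzero, which proves the first statement.

Let $\mu_s$ be the law of the next $\tau$ steps from $s$, reweighted by $e^{xS}z(s')$ and normalized. Let $t_s$ be the mean of $T$ under $\mu_s$. Then

$$|\mathbb E_{\mu_s}\sin(T-t_s)|\le\omega^3/6,\qquad\mathbb E_{\mu_s}\cos(T-t_s)\ge1/2 .$$

Hence $Z_h(s;\zeta)$ has an argument within $\omega^3/3$ of $t_s$.

Next, put $K(s,s')=\mathbb E[e^{xS}\mathbf 1\{s_{h+\tau}=s'\}\mid s]$. Recoverability gives

$$\lambda K(\tilde s,s')\le K(s,s')\le\lambda^{-1}K(\tilde s,s'). \tag{11}$$

So the $s'$-marginal of $\mu_s$ is at least $\lambda^2$ times that of $\mu_{\tilde s}$. Their total variation distance is at most $1-\lambda^2$, and therefore $|t_s-t_{\tilde s}|\le(1-\lambda^2)\alpha+\tau|y|$.

Since $2\omega^3/3\le9\alpha^3/4\le\lambda^2\alpha/2$, any two arguments at stage $h$ differ by at most

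$$(1-\lambda^2)\alpha+\lambda^2\alpha/2+2\omega^3/3\le\alpha .$$

This proves the second statement. ∎

### A.5 Proof of Theorem 5

Set $\eta=4\log(2/b)/\varepsilon$, so that the last term in (2) is at most $\varepsilon H/4$. We check the three inputs to Theorem 3(a).

**Zeros.** By Theorem 4, the environment is zero-free on the rectangle

$$-1<\mathrm{Re}\,\zeta<\eta+1,\qquad|\mathrm{Im}\,\zeta|<\kappa^3e^{-3\tau(\eta+1)}/(8\tau).$$

Let $\varphi$ be the Riemann map onto this rectangle with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry it has real coefficients, and $\theta=\varphi^{-1}(\eta)$ lies in $(0,1)$. Neither $\varphi$ nor $\theta$ depends on $H$.

**Coverage.** Over $\tau$ steps, any policy has path probabilities at most $b^{-\tau}$ times those of $\beta$. This gives $d_h^\pi\le b^{-\tau}d_h^\beta$ for $h\le\tau$. Every policy gives each context the same probability, so for $h>\tau$ recoverability gives

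$$d_h^\pi(s')\le b^{-\tau}\sum_sd_{h-\tau}^\pi(s)\,P_\beta(s_h=s'\mid s_{h-\tau}=s)\le b^{-\tau}\kappa^{-1}d_h^\beta(s').$$

Thus we may take $c=b^{-\tau}/\kappa$.

**Luck.** Let $\lambda=\kappa e^{-\tau\eta}$. Within a context and stage, the values of $\eta V_h$ differ by at most $\log(1/\lambda)$. For $h\le H-\tau$ this follows from (11), and for later stages it follows from $G_h\le\tau$.

Let $Y$ be $\eta V_{h+1}(s')$ minus its value at the most likely successor. Then $|Y|\le\log(1/\lambda)$, and $Y\ne0$ with probability at most $\xi_0$. Therefore

$$\eta\,\ell_h(s,a)=\log\mathbb Ee^Y-\mathbb EY\le\mathbb E[e^Y-1-Y]\le\xi_0/\lambda .$$

Take $\xi_0=\lambda\eta\varepsilon/4$, so that $\ell\le\varepsilon/4$.

Finally, choose $m$ so that the truncation term in Theorem 3(a) is at most $\varepsilon/4$. This choice does not involve $H$. By (1), the stated sample size makes the statistical term at most $\varepsilon/4$. Inequality (2) completes the proof. ∎

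### A.6 Proof of Theorem 6

**Two corridors.** For $\alpha\in[0,\pi]$, define

$$p_i^\alpha=\sin^2\frac{2\pi i-\alpha}{2k},\qquad F_\alpha(z)=\prod_{i=1}^k\big(1+p_i^\alpha(z-1)\big).$$

So $F_\alpha$ is the generating function of a sum of $k$ independent Bernoulli variables. The Chebyshev polynomial $T_k$ satisfies

$$T_k(x)-\cos\alpha=2^{k-1}\prod_{i=1}^k\Big(x-\cos\frac{2\pi i-\alpha}{k}\Big).$$

Substituting $x=(z+1)/(z-1)$ gives

$$F_\alpha(z)=2\Big(\frac{z-1}4\Big)^k\Big[T_k\Big(\frac{z+1}{z-1}\Big)-\cos\alpha\Big]. \tag{12}$$

Write $F_+=F_\pi$, $F_-=F_0$ and $\bar F=F_{\pi/2}$. Then

$$\frac{F_++F_-}2=\bar F,\qquad F_+-F_-=2^{2-k}\Big(\frac{z-1}2\Big)^k. \tag{13}$$

A *corridor* is a chain of $k$ states. At its $i$th state, $\beta$ takes an action of reward $1$ with probability $p_i^\alpha$, and otherwise takes an action of reward $0$. Both actions lead to the next state. An action of probability zero is unavailable.

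The plus corridor uses $\alpha=\pi$ and has best return $k$. The minus corridor uses $\alpha=0$ and has best return $k-1$, because $p_k^0=0$. In both corridors, every nonzero action probability is at least $\sin^2(\pi/2k)\ge k^{-2}$.

**The family.** Chain together

$$n=\Big\lfloor\frac{H}{2(k+1)}\Big\rfloor\ge\frac{H}{4(k+1)}$$

blocks. Block $j$ begins with a *fork*, a state with two actions of reward $0$ that $\beta$ takes with equal probability. One action enters a plus corridor and the other enters a minus corridor. A hidden bit $\sigma_j$ says which is which. Both corridors end at the same state.

The remaining $H'\ge H/2$ stages have one state each, and two equally likely actions with rewards $0$ and $1$. The family is indexed by $\sigma\in\{0,1\}^n$.

**Properties 1 and 2.** Each state has probability at least $1/2$ under $\beta$, and any two states of a stage merge within $k$ steps. By (13), each $Z_h(s,B;\zeta)$ is a positive multiple of a product of factors $1+p(e^\zeta-1)$ with $p\in[0,1]$. No such factor vanishes on $|\mathrm{Im}\,\zeta|<\pi$.

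**Property 3.** By (13), the law of a triple does not depend on $\sigma$ except at forks. At fork $j$ it depends only on $\sigma_j$.

Let $\nu_+$ and $\nu_-$ be the RTG laws after the two fork actions, and let $\bar\nu$ be their average. Let $\bar p$ be the model that at each fork picks a uniform action and an independent return from $\bar\nu$, and that is exact elsewhere. At a fork,

$$\chi^2(p_h\|\bar p_h)=\frac14\sum_g\frac{(\nu_+(g)-\nu_-(g))^2}{\bar\nu(g)} .$$

The later blocks add an independent variable to the return, which can only reduce this divergence. We may therefore omit them, so that $\nu_\pm$ has generating function $F_\pm(z)\big(\frac{1+z}2\big)^{H'}$.

Take $H'+k$ independent fair signs $\chi_i$, and let $S$ count the positive ones. All $k+1$ coefficients of $\bar F$ are positive, because each $p_i^{\pi/2}$ lies in $(0,1)$. Hence $\bar\nu(g)\ge c_kP(S=g)$ for some $c_k>0$. By (13),

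$$\nu_+(g)-\nu_-(g)=2^{2-k}\,\mathbb E\big[\chi_1\cdots\chi_k\mathbf 1\{S=g\}\big].$$

By symmetry, $\mathbb E[\chi_1\cdots\chi_k\mid S]$ is the average of all $\binom{H'+k}k$ products of $k$ distinct signs. These products are orthonormal. Therefore

$$\chi^2(p_h\|\bar p_h)\le\frac{4^{1-k}}{c_k}\binom{H'+k}{k}^{-1}\le C_kH^{-k}.$$

Squared Hellinger distance is at most $\chi^2$, so $\bar p$ is the required model.

**Property 4.** Fix $j$ and all bits other than $\sigma_j$. Let $P_0$ and $P_1$ be the two laws of the learner's input. If the input is $\bar p$, they coincide. If it is a sample of $N\le H^k/(8C_k)$ triples per stage, they differ at one stage only. Pinsker's inequality, with the triangle inequality through $\bar p$, then gives

$$\mathrm{TV}(P_0,P_1)\le2\sqrt{NC_kH^{-k}/2}\le\tfrac12 .$$

Let $u$ be the probability that the learned policy takes the first action at fork $j$, given the learner's input and random seed. Even for a history-dependent policy, $u$ depends on $\sigma_j$ only through that input.

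Averaged over $\sigma_j$, the policy enters the minus corridor with probability at least $(1-\mathrm{TV})/2\ge1/4$. Each such choice loses at least one unit of return. Summing over $j$ proves the first bound.

For the second bound, put $z=e^\eta$. Then $(z+1)/(z-1)=(\theta+\theta^{-1})/2$, and $T_k$ takes the value $(\theta^k+\theta^{-k})/2$ at this point. By (12), $\pi^\eta$ enters the plus corridor with probability

$$\frac{F_+(z)}{2\bar F(z)}=\frac12+t,\qquad t=\frac{\theta^k}{1+\theta^{2k}}\ge\frac{\theta^k}2 .$$

By convexity and Pinsker's inequality, the expected KL term at fork $j$ in (10) is at least $2(u-\frac12\mp t)^2$, with the sign set by $\sigma_j$. For every $u$, the average of these two expressions is at least $2t^2$. The laws $P_0$ and $P_1$ share mass at least $1/2$, so the averaged KL term is at least $t^2$.

Summing over $j$, the regularized regret is at least

$$\frac{nt^2}{\eta}\ge\frac{H\theta^{2k}}{16(k+1)\eta}.\qquad∎$$

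## B The Auxiliary Lemmas

**Lemma 8 (Schottky's theorem, in the form of Ahlfors, 1938).** *If $f$ is analytic on $\mathbb D$ and omits the values $0$ and $1$, then*

$$\log|f(w)|\le\frac{1+|w|}{1-|w|}\Big(7+\max\{0,\log|f(0)|\}\Big).$$

**Lemma 9 (Carathéodory's inequality).** *If $f(\zeta)=\sum_{j\ge1}f_j\zeta^j$ is analytic on $|\zeta|<R$ and $\mathrm{Re}f\le U$ there, then $|f_j|\le2U/R^j$ for all $j\ge1$.*

**Lemma 10 (consequence of Lemma 2.3 of Saulis and Statulevičius, 1991).** *There are absolute constants $c,C>0$ with the following property. Let $Y$ have mean $0$, variance $1$, and cumulants satisfying $|\Gamma_j|\le j!/D^{j-2}$ for all $j\ge3$. If $x\ge0$ and $1+x^3\le cD$, then*

$$\Big|\frac{P(Y\ge x)}{1-\Phi(x)}-1\Big|\le\frac{C(1+x^3)}{D},$$

*where $\Phi$ is the standard normal distribution function.*

**Lemma 11 (standard maximum likelihood bound).** *If $\Pi$ is finite and contains every $p_h$, then stagewise maximum likelihood satisfies (1) with probability at least $1-\delta$.*

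*Proof.* Fix a stage and a candidate model with mean squared Hellinger error $e$. The square root of its likelihood ratio against $p_h$ has expectation $(1-e/2)^N$. By Markov's inequality, its likelihood is at least that of $p_h$ with probability at most $\exp(-Ne/2)$. A union bound over candidates and stages gives (1). ∎
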